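\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\def\P{{\mathbb P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Simultaneous termination in sequential testing]
{Simultaneous termination in two-dimensional sequential testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ekstr\"om and Wang introduced a Bayesian test for the drifts of two Brownian
motions in which the observation cost falls by a fraction $\gamma$ once one
process is abandoned. We ask how often the optimal rule ends both tests at the
same instant. The probability is positive exactly when $\gamma<1/2$, and for
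every drift and every cost it is comparable to
$\exp(-\pi^2/(4\sqrt{1-2\gamma}))$ as $\gamma\uparrow1/2$. We also find its
weak-signal limit, and we show that for $\gamma\geq1/2$ the continuation region
has corners of angle $\arcsin((1-\gamma)/\gamma)$.
\end{abstract}

\maketitle

\section{Introduction}

In the classical Bayesian test for the drift of a Wiener process, solved in
\cite{S}, one observes until the posterior probability leaves an interval.
Ekstr\"om and Wang \cite{EW} proposed several versions with more than one
process. In their problem (ST3), the observations are
\[X^i_t=\mu Y^it+W^i_t,\qquad i=1,2,\]
where $\mu>0$, the variables $Y^i\in\{0,1\}$ satisfy $\P(Y^i=1)=\pi_i$, the
$W^i$ are standard Brownian motions, and $Y^1,Y^2,W^1,W^2$ are independent. Given
$c>0$ and $\gamma\in(0,1)$, the tester minimises
\begin{equation}\label{ST3}
\P(d_1\neq Y^1)+\P(d_2\neq Y^2)
+c\,\E\big[\tau_1\wedge\tau_2+(1-\gamma)|\tau_1-\tau_2|\big]
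\end{equation}
over $\mathcal F^X$-stopping times $\tau_i$ and
$\mathcal F^X_{\tau_i}$-measurable decisions $d_i$.

The tester is free to end the two tests at different times. In the limiting
case $\gamma=0$ nothing is saved by doing so. For $\gamma=1/2$ the problem splits
into two independent tests, which almost surely end at different times. This
leads to our question: \emph{what is the probability $P_\gamma$ that the optimal
rule has $\tau_1=\tau_2$?} Here is the answer for $\pi_1=\pi_2=1/2$. (Without a
subscript, $\pi$ always denotes the number.)

{\bf Small cost reductions:} If $\gamma<1/2$, then $P_\gamma>0$. Our main
result, Theorem~\ref{main}, states that
\begin{equation}\label{law}
P_\gamma\asymp\exp\Big(-\frac{\pi^2}{4\sqrt{1-2\gamma}}\Big)
\qquad\text{as }\gamma\uparrow1/2,
\end{equation}
meaning that the ratio of the two sides stays between positive constants. Thus
any economy of scale produces simultaneous decisions, but their probability
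vanishes to infinite order at the threshold. The exponent depends on neither
$\mu$ nor $c$. Moreover, as $c/\mu^2\to\infty$, $P_\gamma$ tends to the
probability that a planar Brownian motion from the origin reaches the unit circle
before the two discs of radius $\gamma$ centred at $\pm i(1-\gamma)$; see
Theorem~\ref{weak}.

{\bf Large cost reductions:} If $\gamma\geq1/2$, then $P_\gamma=0$. The
continuation region now meets the set where both tests would end only at four
boundary points. We show in Theorem~\ref{corner} that these are corners of angle
$\arcsin((1-\gamma)/\gamma)$, again for all $\mu$ and $c$.

For \eqref{ST3}, the article \cite{EW} gives unilateral concavity of the cost
function, a semi-continuous stopping boundary, and bounds on the continuation
region. These bounds readily give $P_\gamma=0$ for $\gamma\geq1/2$, but they do
not decide whether $P_\gamma>0$ for $\gamma<1/2$. In sequential multiple testing,
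a common stopping time is either imposed, as in \cite{SF} and \cite{LiS}, or
compared with separate stopping times as the error probabilities tend to zero, as
in \cite{XF}. Economies of scale in the observation of two Brownian motions are
discussed for a search problem in \cite{KTVZ}. We know of no earlier estimate of
the probability that optimally chosen termination times coincide.

There is also related work on free boundaries. For $\gamma<1/2$ we arrive at an
obstacle problem of Hele-Shaw type whose source occupies a square, and the right
angle is known to be the borderline case for persistence of corners in such flows,
see \cite{KLV} and \cite{Sa}. Our proof of \eqref{law} studies the Hessian of the
cost function, whose boundary values lie on three circles. Hodograph maps onto
circular polygons are classical for the Laplacian in seepage theory \cite{PK}.
Here the map is not holomorphic, and we correct it by the similarity principle of
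Bers and Vekua \cite{V}. The corner angle is found by a blow-up and a Liouville
argument; compare \cite{LS}, where this scheme is used at corners for the
Monge--Amp\`ere equation.

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} studies the
continuation region and the Hessian. Sections~\ref{sec4} and~\ref{sec5} treat
small and large cost reductions, respectively.

\section{The two-dimensional set-up}\label{sec2}

The posterior probabilities $\Pi^i_t=\P(Y^i=1\mid\mathcal F^X_t)$ are independent
diffusions with $d\Pi^i_t=\mu\Pi^i_t(1-\Pi^i_t)\,d\bar W^i_t$, where $\bar W$ is
the innovation Brownian motion. We write $\beta=1-\gamma$.

\subsection{The one-dimensional case}
For $c'>0$ let
\[u^{c'}(r)=\inf_\tau\E_r\big[\Pi^1_\tau\wedge(1-\Pi^1_\tau)+c'\tau\big].\]
By \cite[Section 21]{PS}, this function is concave and $C^1$. It lies strictly
below $r\wedge(1-r)$ exactly on a non-empty open interval $I(c')$ which is
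symmetric about $1/2$ and has closure in $(0,1)$. On that interval,
$\frac12\mu^2r^2(1-r)^2(u^{c'})''=-c'$, and the exit time from it is optimal. The
interval shrinks as $c'$ increases. Since the derivative falls by $2$ across it,
its length is at most $\mu^2/(16c')$.

\subsection{The optimal rule}
Put $u=u^{\beta c}$, $I=I(\beta c)=(A,1-A)$, $S=I\times I$ and
$e(r)=r\wedge(1-r)-u(r)$, and let
\[g_0(\pi_1,\pi_2)=u(\pi_1)+u(\pi_2),\qquad g=g_0+e(\pi_1)\wedge e(\pi_2).\]
Note that $g\geq g_0$, with equality exactly off $S$. As shown in \cite{EW}, the
minimal cost in \eqref{ST3} is
\[V(\pi_1,\pi_2)=\inf_\tau\E_{\pi_1,\pi_2}[g(\Pi_\tau)+c\tau].\]
Let $\C=\{V<g\}$ and $\D=\{V=g\}$. The optimal rule observes both processes until
the first entry time $\tau^*$ of $\Pi$ into $\D$. It then ends a test with the
smaller value of $e(\Pi^i_{\tau^*})$, and continues the other until its posterior
is outside $I$. Hence
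\begin{equation}\label{Pdef}
P_\gamma=\P(\tau_1=\tau_2)
=\P\big(\Pi^1_{\tau^*}\notin I,\ \Pi^2_{\tau^*}\notin I\big).
\end{equation}
The prior is always assumed to lie in $S$.

We use two further results of \cite{EW}. The function $V$ is Lipschitz and concave
in each variable separately (Theorems 3.1 and 3.4 there). In the triangle
$\{\pi_2\leq\pi_1\wedge(1-\pi_1)\}$, the set $\D$ has the form
$\{\pi_2\leq b(\pi_1)\}$ for some function $b$ (Proposition 4.5 there).

\subsection{Log-odds coordinates}
A linear time change shows that only $c/\mu^2$ matters, so we take $\mu=2$ in all
proofs. Let
\[x=\tfrac12\log\frac{\pi_1}{1-\pi_1},\qquad
y=\tfrac12\log\frac{\pi_2}{1-\pi_2},\qquad z=x+iy.\]
Functions and sets keep their names in these coordinates, and $S=(-a,a)^2$ for
some $a>0$. The posterior process becomes a diffusion $Z$ with generator
$\frac12\cL$, where
\[\cL=\cL_1+\cL_2,\qquad \cL_1=\partial_x^2+2\tanh x\,\partial_x,\qquad
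\cL_2=\partial_y^2+2\tanh y\,\partial_y.\]
With $\chi=\cosh x\cosh y$, the law of $Z$ up to time $t$ has density
$e^{-t}\chi(B_t)/\chi(B_0)$ with respect to that of a planar Brownian motion $B$.

Define
\[U=\frac{g_0-V}{2c},\qquad f=1-\beta\one_{\{|x|<a\}}-\beta\one_{\{|y|<a\}}.\]
Thus $f$ equals $2\gamma-1$ in $S$, $\gamma$ in the four half-strips adjacent to
$S$, and $1$ in the four remaining quadrants. For integrable $\tau$, Dynkin's
formula gives
\begin{equation}\label{dynkin}
\E_z[g_0(Z_\tau)+c\tau]=g_0(z)+c\,\E_z\int_0^\tau f(Z_t)\,dt.
\end{equation}

By optimal stopping theory, $\cL V\geq-2c$ in the sense of distributions, and in
$\C$ the function $V$ is smooth and equality holds. Unilateral concavity says that
$\cL_iV\leq0$. Therefore $-2c\leq\cL_iV\leq0$. It follows that $\cL U$ is bounded,
so that $U\in C^1$, and that
\begin{equation}\label{pde}
\cL U\leq f,\qquad \cL U=f\ \text{ in }\C,\qquad \cL_iU\geq-\beta .
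\end{equation}

\section{Properties of the cost function}\label{sec3}

In this section and the next, $0<\gamma_0\leq\gamma<1/2$. Constants $K>0$ and
$\alpha\in(0,1)$, and those implied by $O(\cdot)$, depend only on $\gamma_0$ and
$c$ and may change from line to line.

\subsection{The continuation region}
Let $(-\bar a,\bar a)$ be the interval $I(\gamma c)$ in the new coordinates. Then
$K^{-1}\leq a\leq\bar a\leq K$.

\begin{proposition}\label{shape}
The function $U$ is non-negative and non-increasing in $|x|$ and in $|y|$, and
$\C=\{U>0\}$. The set $\C$ contains $S$ and the four open sides of $S$, and it is
contained in $(-\bar a,\bar a)^2$.
\end{proposition}

\begin{proof}
Since $f<0$ in $S$, identity \eqref{dynkin} shows that the optimal rule for the
penalty $g_0$ never stops in $S$. As $g\geq g_0$ with equality off $S$, the two
penalties have the same cost function and the same continuation region. Hence
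\[U(z)=\sup_\tau\E_z\Big[-\frac12\int_0^\tau f(Z_t)\,dt\Big],
\qquad S\subseteq\C=\{U>0\}.\]
Two copies of a coordinate of $Z$ can be coupled so that their absolute values
remain ordered: keep the copies equal or opposite once the absolute values meet.
Since $f$ is non-decreasing in $|x|$ and $|y|$, the monotonicity follows.

If $U$ vanished at a point of an open side of $S$, Hopf's lemma would give
$\nabla U\neq0$ there. This is impossible for a non-negative $C^1$ function.

Finally, $g\geq u^{\beta c}(\pi_1)+u^{\gamma c}(\pi_2)$ because $\gamma<\beta$.
Splitting $c=\beta c+\gamma c$ gives the same lower bound for $V$. If
$\pi_2\notin I(\gamma c)$, this bound is at least $g$, so the point lies in $\D$.
The same argument applies to $\pi_1$.
\end{proof}

Thus $\partial\C$ is a Jordan curve made up of one monotone arc in each quadrant.
Let $\varphi$ be the conformal map of the unit disc onto $\C$ with $\varphi(0)=0$
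and $\varphi'(0)>0$. It commutes with the symmetries of the square and extends to
a homeomorphism of the closures.

\begin{proposition}\label{holder}
We have $|\varphi(w)-\varphi(w')|\leq K|w-w'|^\alpha$.
\end{proposition}

\begin{proof}
Let $(x_*,0)\in\partial\C$ with $x_*>a$. On the segment $(a,x_*)\times\{0\}$ we
have $U_x\leq0$, $U_y=0$ and $U_{yy}\leq0$, so $U_{xx}\geq\gamma$ by \eqref{pde}.
Also $U_{yy}\geq\cL_2U\geq-\beta$ in the whole plane, since $yU_y\leq0$. Hence
\[2U(x,y)\geq\gamma(x_*-x)^2-\beta y^2,\qquad a\leq x\leq x_*.\]
So $\C$ contains the open rhombus with vertices $(\pm x_*,0)$ and
$(0,\pm a\sqrt\gamma)$.

Let $d$ denote the distance to $\partial\C$. Join a point $z\in\C$ with
$0\leq y\leq x$ to the origin by the path $z_t=(x-t,(y-t)^+)$, $0\leq t\leq x$.
For $t\leq y$ we have $d(z_t)\geq t$, because $[-x,x]\times[-y,y]\subseteq\C$. For
$t\geq y$ the rhombus gives $d(z_t)\geq t/K$. Since also
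$d(z_t)\geq d(z)-\sqrt2\,t$, we get $d(z_t)\geq(d(z)+t)/K$.

The Schwarz lemma and Koebe's theorem give
\[d(\varphi(w))\leq(1-|w|^2)|\varphi'(w)|\leq4d(\varphi(w)).\]
Integrating the first inequality along the path yields
\[\log\frac1{1-|w|}\leq K\log\frac{K}{d(\varphi(w))},\]
that is, $d(\varphi(w))\leq K(1-|w|)^\alpha$. The second inequality now gives
$|\varphi'(w)|\leq K(1-|w|)^{\alpha-1}$, which implies the H\"older bound.
\end{proof}

\subsection{The second derivatives}
Let $\Gamma=\partial\C\cap\{|x|\geq a,\ |y|\geq a\}$. By \eqref{Pdef},
$P_\gamma=\P(Z_{\tau^*}\in\Gamma)$. In $\C$, define the smooth function
\[\zeta=q+ip,\qquad q=-\frac{V_{xy}}c,\qquad p=\frac{\cL_2V-\cL_1V}{2c}.\]

We need two regularity theorems. First, the solution of an obstacle problem for a
uniformly elliptic operator with smooth coefficients, smooth right-hand side and a
$C^{1,1}$ obstacle is locally $C^{1,1}$ \cite[Chapter 1]{F}. Second, suppose that
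$v\geq0$ is $C^{1,1}$ and that $\Delta v$ agrees on $\{v>0\}$ with a positive
Lipschitz function. Near a free boundary point at which $\{v=0\}$ has positive
density, the free boundary is then $C^1$, and $D^2v$ extends continuously to it
from $\{v>0\}$; see \cite{C} or \cite[Chapter 2]{F}.

\begin{proposition}\label{hess}
The function $\zeta$ has the following properties.
\begin{itemize}
\item[(i)] $\partial_{\bar z}\zeta=-(\tanh x+i\tanh y)\,q$.
\item[(ii)] It extends continuously to all but finitely many points of
$\partial\C$, and its boundary values satisfy
\[|\zeta-i\beta|=\gamma\ \text{ if }|x|<a,\qquad
|\zeta+i\beta|=\gamma\ \text{ if }|y|<a,\qquad
|\zeta|=1\ \text{ on }\Gamma.\]
\item[(iii)] $|p|\leq1$, $|q|\leq\cosh^4\bar a$, and $q$ has the same sign as
$xy$. On the coordinate axes $|\zeta|\leq1-2\gamma$, and $\zeta(0)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $\cL V=-2c$, we have $p=-1-\cL_1V/c=1+\cL_2V/c$. Differentiating these
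two expressions gives
\begin{equation}\label{CR}
\chi^2p_y=(\chi^2q)_x,\qquad \chi^2p_x=-(\chi^2q)_y,
\end{equation}
which is (i).

(ii) By the proof of Proposition~\ref{shape}, $V$ solves the obstacle problem with
the $C^{1,1}$ obstacle $g_0$. Hence $U\in C^{1,1}$, and $\zeta$ is bounded.
Consider a point of $\partial\C$ off the lines $|x|=a$ and $|y|=a$. Near it, $f$
is a positive constant, and $v=\chi U$ satisfies $\Delta v=2v+\chi f$ in $\C$. By
monotonicity, $\D$ contains a quadrant with vertex at the point. So $\partial\C$
has a unit normal $n$ there, and $D^2U$ is continuous up to the boundary. As
$\nabla U=0$ along $\partial\C$, the boundary value of $D^2U$ is $f\,nn^T$. In
terms of $U$,
\[\zeta=2U_{xy}+i(\cL_1U-\cL_2U)+i\beta(\one_{\{|x|<a\}}-\one_{\{|y|<a\}}),\]
so at the boundary point
\begin{equation}\label{bv}
\zeta=f\big(2n_1n_2+i(n_1^2-n_2^2)\big)
+i\beta(\one_{\{|x|<a\}}-\one_{\{|y|<a\}}).
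\end{equation}
This gives the three circles.

In each quadrant, each of the two excluded lines meets $\partial\C$ in a point or
a segment. At interior points of such a segment, $U$ is smooth up to the flat
boundary. Then \eqref{bv} holds with $f$ and the indicators evaluated inside
$\C$, and it gives $\zeta=\pm i$, which is on the unit circle. Only finitely many
points remain.

(iii) The bound on $p$ follows from $-2c\leq\cL_iV\leq0$. Let
$\C_+=\C\cap\{x,y>0\}$. By \eqref{CR}, the bounded function $\psi=\chi^2q$ solves
$\operatorname{div}(\chi^{-2}\nabla\psi)=0$. It vanishes on the axes by symmetry.
On the rest of $\partial\C_+$ we have $n_1n_2\geq0$, so $0\leq q\leq1$ apart from
finitely many points. Such points are negligible in the maximum principle for
bounded solutions, and therefore $0\leq\psi\leq\cosh^4\bar a$ in $\C_+$. Moreover,
\[\int_{\C_+}q=2\int_0^\infty\!\!\int_0^\infty U_{xy}\,dx\,dy=2U(0)>0,\]
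so $q>0$ in $\C_+$ by the strong maximum principle.

On the positive $x$-axis we now have $\psi_y\geq0$, and so $p_x\leq0$. Symmetry
gives $p(0)=0$ and $n=(1,0)$ at $(x_*,0)$, where \eqref{bv} gives $p=2\gamma-1$.
Hence $|p|\leq1-2\gamma$ on this half-axis. The other quadrants and half-axes
follow by symmetry.
\end{proof}

\section{Small cost reductions}\label{sec4}

For a bounded function $\lambda$ on $\C$, let
\[T\lambda(z)=\frac1\pi\int_\C\frac{\lambda(z')}{z-z'}\,dx'dy'\]
be its Cauchy transform. Then $\partial_{\bar z}T\lambda=\lambda$ in $\C$, and the
$C^{1/2}$ norm of $T\lambda$ is at most $\sup|\lambda|$ times a constant depending
only on an upper bound for $\bar a$ \cite[Chapter I]{V}. Let $\tau$ be the exit
time of the planar Brownian motion $B$ from $\C$. For the prior $z$ we have
\begin{equation}\label{girs}
P_\gamma=\chi(z)^{-1}\,\E_z\big[e^{-\tau}\chi(B_\tau);\,B_\tau\in\Gamma\big].
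\end{equation}

\subsection{The transition at $\gamma=1/2$}

\begin{theorem}\label{main}
If $\gamma<1/2$, then $P_\gamma>0$ for every prior in $S$. Moreover, for
$0<\gamma_0\leq\gamma<1/2$,
\[K^{-1}\exp\Big(-\frac{\pi^2}{4\sqrt{1-2\gamma}}\Big)\leq P_\gamma
\leq K\exp\Big(-\frac{\pi^2}{4\sqrt{1-2\gamma}}\Big),\]
where $K$ depends only on $\gamma_0$, on $c/\mu^2$ and on a lower bound for the
distance from the prior to $\partial S$.
\end{theorem}

\begin{proof}
Let $w_0=e^{i\pi/4}$. The part of $\Gamma$ in the first quadrant is
$\{\varphi(w_0e^{it}):|t|\leq\vartheta\}$ for some $\vartheta\in[0,\pi/4)$. The
main task is to estimate $\vartheta$. Put
\[k=\sqrt{1-2\gamma}=\sqrt{\beta^2-\gamma^2},\qquad h=\operatorname{artanh}k.\]

\emph{Step 1: straightening the two small circles.}
By Proposition~\ref{hess}(iii), every purely imaginary value of $\zeta$ has
modulus at most $k^2<k$. Hence the principal branch
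\[F=\arctan(\zeta/k)\]
is smooth in $\C$, with $F(0)=0$ and $|\Re F|<\pi/2$. Since $\zeta=k\tan F$ and
$2|\cos F|^2\Re\tan F=\sin(2\Re F)$, Proposition~\ref{hess}(i) gives
\begin{equation}\label{dbar}
|\partial_{\bar z}F|\leq\sqrt2\,|\cos F|^2\,|\Re\tan F|
=\frac{|\sin(2\Re F)|}{\sqrt2}\leq\min(1,2|F|).
\end{equation}
The point is that this bound does not depend on $k$.

We have
\[\Im F=\frac12\log\frac{|\zeta+ik|}{|\zeta-ik|}.\]
Because $k^2=\beta^2-\gamma^2$, the points $\pm ik$ are inverse to each other in
both circles $|\zeta\mp i\beta|=\gamma$. So $\Im F$ is constant on each circle,
and evaluating at $\zeta=\pm ik^2$ shows that the constants are $\pm h$. If
$\pm\Re\zeta>0$, then $F=\pm\pi/2-\arctan(k/\zeta)$, and
$|\arctan(k/\zeta)|\leq h$ when $|\zeta|=1$. Thus, apart from finitely many points
of $\partial\C$,
\begin{equation}\label{Fbv}
\begin{gathered}
\Im F=h\ \text{ if }|x|<a,\qquad \Im F=-h\ \text{ if }|y|<a,\\
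\big|F-\tfrac\pi2\operatorname{sgn}(xy)\big|\leq h\ \text{ on }\Gamma.
\end{gathered}
\end{equation}

\emph{Step 2: passing to a holomorphic function.}
Let $\lambda=\partial_{\bar z}F/F$ where $F\neq0$, and $\lambda=0$ elsewhere. By
\eqref{dbar}, $|\lambda|\leq2$ and $e^{-T\lambda}F$ is holomorphic. By
Proposition~\ref{holder}, $s_0=(T\lambda)\circ\varphi$ has $C^\alpha$ norm at most
$K$. Conjugation is bounded on $C^\alpha$ of the circle (Privalov's theorem, see
\cite[Chapter III]{G}). So there is a holomorphic $s_1$ in the disc, with
$C^\alpha$ norm at most $K$, such that $s=s_0-s_1$ is real on the unit circle and
$s(w_0)=0$. The function
\[H=h^{-1}e^{-s}\,(F\circ\varphi)\]
is holomorphic in the disc, and $H(0)=0$.

The function $F-T(\partial_{\bar z}F)$ is holomorphic with bounded imaginary part,
so its composition with $\varphi$ is in the Hardy space $H^2$. Since
$T(\partial_{\bar z}F)$ and $s$ are bounded, $H$ is in the Hardy space as well.
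With $v(t)=\Im H(w_0e^{it})$ we therefore have, for almost every $t'$,
\begin{equation}\label{conj}
\Re H(w_0e^{it'})=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}
\cot\Big(\frac{t-t'}2\Big)v(t)\,dt.
\end{equation}
Since $s$ is real on the circle, \eqref{Fbv} gives, almost everywhere,
\begin{equation}\label{v}
|v|\leq K,\qquad
v(t)=\operatorname{sgn}t+O(|t|^\alpha)\quad\text{for }\vartheta<|t|\leq\pi.
\end{equation}

\emph{Step 3: the size of $\vartheta$.}
Let $\varepsilon>0$ satisfy $\vartheta\leq\varepsilon<\pi/4$, and let
$|t'|<\varepsilon$. For $2\varepsilon<|t|\leq\pi$ the cotangent in \eqref{conj}
equals $2/t+O(1+\varepsilon/t^2)$. By \eqref{v}, this range contributes
$\frac2\pi\log(1/\varepsilon)+O(1)$. Conjugation is a contraction in $L^2$, so the
contribution of $|t|\leq2\varepsilon$, as a function of $t'$, has $L^2$ norm at
most $K\sqrt\varepsilon$. It is therefore $O(1)$ on a subset of
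$(-\varepsilon,\varepsilon)$ of positive measure. On that subset $e^s$ is real and
equals $1+O(\varepsilon^\alpha)$, so
\begin{equation}\label{key}
h^{-1}\Re F(\varphi(w_0e^{it'}))=\frac2\pi\log\frac1\varepsilon+O(1).
\end{equation}
The left-hand side is at most $\pi/(2h)$. Hence $\varepsilon$ cannot be
arbitrarily small, which means that $\vartheta>0$. Now take
$\varepsilon=\vartheta$. By \eqref{Fbv} the left-hand side of \eqref{key} is then
within $1$ of $\pi/(2h)$. As $1/h-1/k$ is bounded, we obtain
\begin{equation}\label{theta}
\log\frac1\vartheta=\frac{\pi^2}{4h}+O(1)=\frac{\pi^2}{4\sqrt{1-2\gamma}}+O(1).
\end{equation}

\emph{Step 4: returning to the posterior process.}
The harmonic function $\omega(z)=\P_z(B_\tau\in\Gamma)$ has
$\omega(0)=4\vartheta/\pi$. By Harnack's inequality in $S$, $\omega(z)$ is
comparable to $\vartheta$, with constants of the stated kind. Formula \eqref{girs}
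gives $P_\gamma\leq K\omega(z)$. By \cite{CM}, the expected lifetime of any Doob
transform of Brownian motion by a positive harmonic function in a planar domain is
at most a universal constant times the area. Hence
$\E_z[\tau\mid B_\tau\in\Gamma]\leq K$, and Jensen's inequality in \eqref{girs}
gives $P_\gamma\geq\omega(z)/K$. The theorem now follows from \eqref{theta}.
\end{proof}

\begin{remark}
At $\gamma=0.49$ the exponential in Theorem~\ref{main} is below $10^{-7}$. A
simulation is therefore likely to suggest a threshold strictly smaller than $1/2$.
\end{remark}

\subsection{Weak signals}
When $c/\mu^2$ is large, $\zeta$ is nearly holomorphic, and the three circles
determine $P_\gamma$ for every $\gamma<1/2$. Let
\[\Omega_\gamma=\{w:\ |w|<1,\ |w-i\beta|>\gamma,\ |w+i\beta|>\gamma\}.\]

\begin{theorem}\label{weak}
Fix $\gamma<1/2$ and let $\pi_1=\pi_2=1/2$. As $c/\mu^2\to\infty$, the probability
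$P_\gamma$ converges to the harmonic measure of the unit circle in
$\Omega_\gamma$, seen from the origin.
\end{theorem}

\begin{proof}
As $c\to\infty$ we have $\bar a\to0$ and $\E_0\tau\leq\bar a^2\to0$. By
\eqref{girs}, it suffices to find the limit of $\P_0(B_\tau\in\Gamma)$. Subtract
$T(\partial_{\bar z}\zeta)$ and a constant from $\zeta$. By
Proposition~\ref{hess}, this gives a bounded holomorphic function $G$ in $\C$ with
$G(0)=0$ and $|G-\zeta|\leq\eta$, where $0<\eta\to0$.

By conformal invariance, $(G(B_t))_{t<\tau}$ is a time change of a planar Brownian
motion $\tilde B$ from the origin, run up to a stopping time $\sigma$. By
Proposition~\ref{hess}(ii), almost surely
\begin{equation}\label{type}
\begin{gathered}
\tilde B_\sigma\text{ is within $\eta$ of the unit circle if }B_\tau\in\Gamma,\\
\text{and within $\eta$ of one of the two small circles otherwise.}
\end{gathered}
\end{equation}
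All three circles lie in the closed unit disc, so the bounded martingale $G(B)$
satisfies $|G(B)|\leq1+\eta$.

We claim that, for small $\eta$, $\tilde B$ almost surely avoids the discs
$\{|w\mp i\beta|\leq\gamma-2\eta\}$ up to time $\sigma$. Otherwise, by the strong
Markov property, it would with positive probability go on to visit both
$\{\Re w>\eta\}$ and $\{\Re w<-\eta\}$ before leaving the concentric open disc of
radius $\gamma-\eta$. By \eqref{type}, this would happen before $\sigma$. Then
$\zeta(B_t)$ would take a purely imaginary value in $\{|w\mp i\beta|<\gamma\}$.
Such a value has modulus greater than $1-2\gamma$, contrary to
Proposition~\ref{hess}(iii).

Consequently $\sigma^-_\eta\leq\sigma\leq\sigma^+_\eta$. Here $\sigma^-_\eta$ is
the first time $\tilde B$ is within $\eta$ of one of the three circles, and
$\sigma^+_\eta$ is the first time that $|\tilde B|\geq1+2\eta$ or
$|\tilde B\mp i\beta|\leq\gamma-2\eta$. A Brownian motion started on a circle
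immediately visits both sides of it. So, for a fixed Brownian path, both times
almost surely converge to the exit time from $\Omega_\gamma$ as $\eta\to0$. The
exit point almost surely lies on exactly one of the three circles. By
\eqref{type}, with probability tending to one, that circle is the unit circle if
and only if $B_\tau\in\Gamma$.
\end{proof}

\section{Large cost reductions}\label{sec5}

Recall that $b$ is the stopping boundary in the original coordinates, and that
$(A,A)$ is a vertex of $S$.

\begin{theorem}\label{corner}
Let $1/2\leq\gamma<1$. Then $P_\gamma=0$ for every prior in $S$, and
\[b(A+t)=A+\sqrt{2\gamma-1}\;t+o(t)\qquad\text{as }t\downarrow0.\]
Thus $\C$ has a corner of angle $\arcsin((1-\gamma)/\gamma)$ at each vertex of $S$.
\end{theorem}

\begin{proof}
Now $f\geq0$, so \eqref{dynkin} gives $g_0\leq V\leq g$ and $\C\subseteq S$, as
noted in \cite{EW}. By \eqref{Pdef}, simultaneous termination requires $Z$ to hit
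a vertex of $S$, which has probability zero. If $\gamma=1/2$, then $f=0$ in $S$,
so $V=g_0$ and $\C=S$. We may therefore assume that $\ell=\sqrt{2\gamma-1}>0$.

Let $m=(g-g_0)/(2c)$, so that $-m\leq U\leq0$ and $\C=\{U>-m\}$. By symmetry we
may work at the vertex $(a,a)$. Put
\[U_r(\xi,\eta)=r^{-2}U(a-r\xi,a-r\eta),\]
and define $m_r$ in the same way. As a function of $x$, $e$ satisfies
$\cL_1e=2\beta c$ on $(0,a)$ and $e(a)=e'(a)=0$. Hence
$m_r\to m_0=\frac\beta2(\xi\wedge\eta)^2$ locally uniformly in the quadrant
$Q=\{\xi,\eta>0\}$.

Since $\cL U$ is bounded, interior estimates show that the family $U_r$ is
precompact for locally uniform convergence as $r\to0$. By \eqref{pde}, every limit
$U_0$ satisfies in $Q$
\begin{equation}\label{blow}
-m_0\leq U_0\leq0,\qquad \Delta U_0\leq\ell^2,\qquad
\Delta U_0=\ell^2\ \text{ on }\{U_0>-m_0\}.
\end{equation}
We show that $U_0$ equals
\[U_*=-m_0+\tfrac14\big[(\xi\wedge\eta-\ell(\xi\vee\eta))^+\big]^2.\]
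In the cone $\Sigma=\{\ell\xi<\eta<\xi/\ell\}=\{U_*>-m_0\}$ we have
$U_*=\frac14(\ell^2\xi^2+\ell^2\eta^2-2\ell\xi\eta)$. So $U_*$ is $C^{1,1}$ in
$Q$, with Laplacian $\ell^2$ in $\Sigma$ and $-\beta$ outside. Where $U_0>U_*$,
\eqref{blow} gives $\Delta U_0=\ell^2\geq\Delta U_*$. Where $U_*>U_0$ we are in
$\Sigma$, and $\Delta U_*\geq\Delta U_0$. Hence $v=|U_0-U_*|$ is subharmonic in
$Q$.

Both $U_0$ and $U_*$ are bounded by a multiple of $(\xi\wedge\eta)^2$. In polar
coordinates this gives $v\leq K\rho^2\sin^22\theta$ for some constant $K$, so
\[M=\sup_Q\frac{v}{\rho^2\sin2\theta}\]
is finite. In the quarter disc of radius $R$, $v$ lies below the harmonic function
with the same boundary values. Expand that function in the terms
$\rho^{2j}\sin2j\theta$. At a fixed point, the terms with $j\geq2$ add up to
$O(R^{-2})$. Letting $R\to\infty$ and estimating the first coefficient, we get
\[M\leq\frac4\pi\int_0^{\pi/2}\min(M,K\sin2\theta)\sin^22\theta\,d\theta.\]
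If $M>0$, the right-hand side is strictly smaller than $M$. Thus $M=0$, and
$U_r\to U_*$.

Let $w_r=U_r+m_r\geq0$. At each point of $\Sigma$ we have $w_r>0$ for small $r$.
Next take a closed disc $N\subseteq Q\setminus\overline\Sigma$ with centre $z_0$.
Then $w_r\to0$ uniformly on $N$. On $N\cap\{w_r>0\}$, the rescaled operator $\cL$
applied to $w_r$ gives $\ell^2+\beta=\gamma$. For small $r$, the function
$w_r-\frac\gamma8|\cdot-z_0|^2$ is therefore a subsolution on this set and is
non-positive on its boundary. The maximum principle gives $w_r(z_0)=0$.

In particular, if $0<\ell'<\ell<\ell''<1$ and $r$ is small, then
$(a-r,a-\ell'r)\in\D$ and $(a-r,a-\ell''r)\in\C$. The change of coordinates is
smooth and is the same in both variables, so the expansion of $b$ follows. The
angle of $\Sigma$ is $\pi/2-2\arctan\ell$, whose sine is
$(1-\ell^2)/(1+\ell^2)=(1-\gamma)/\gamma$.
\end{proof}

\begin{remark}
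The circles $|\zeta\mp i\beta|=\gamma$ explain both regimes. For $\gamma>1/2$ they
cross at $\pm\ell$, and the Hessian of $U_*$ in $\Sigma$ corresponds to
$\zeta=-\ell$. For $\gamma<1/2$ they are disjoint, and \eqref{law} is the order of
the probability of passing through the narrow gap between them.
\end{remark}

\end{document}
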